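# Implicit Bias of Mirror Flow with Definable Potentials: Degenerate Horizons and Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mirror flow with an exponential-tailed loss on linearly separable data. Pesme, Dragomir and Flammarion (2024) describe its limit direction when the sublevel sets of the potential have a non-degenerate limiting shape and the associated max-margin problem has a unique solution. We prove margin maximisation for every potential which is definable in an o-minimal structure and has a finite, differentiable conjugate. The limiting shape may be degenerate, the solution need not be unique, and the potential may have a restricted domain. The limit is described by a horizon function which depends on the data. When the max-margin solutions form a nonempty bounded set, the normalised margin gap is $O(\min\{\|\beta_t\|,\|\nabla\phi(\beta_t)\|\}^{-1+\varepsilon})$ for every $\varepsilon>0$, and the exponent $-1$ is optimal. We also show by a counterexample that the earlier theorem, which does not assume definability, is false as stated.

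## 1 Introduction

On separable data, a classification loss can be driven to zero along many directions, and the optimisation algorithm decides which one is returned. Gradient descent returns the $\ell_2$-max-margin direction [Soudry et al., 2018]. Mirror descent with a homogeneous potential returns the max-margin direction for the norm induced by that potential [Sun et al., 2022, 2023].

For a general potential $\phi$, Pesme et al. [2024] rescale the sublevel sets $S_c=\{\phi\le c\}$ to unit radius and let $c\to\infty$. If the limit contains the origin in its interior, it is the unit ball of an asymmetric norm $\phi_\infty$, called the horizon function. Their main theorem asserts directional convergence to the $\phi_\infty$-max-margin classifier, provided this classifier is unique.

They leave aside degenerate shapes, which already occur for $\phi(\beta)=\beta_1^2+\beta_2^4$, and they list convergence rates and restricted domains as open problems. We address these three questions with one argument.

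### 1.1 Informal statement of the main result

Let $\gamma(\beta)=\min_i y_i\langle x_i,\beta\rangle$ be the margin and $\Gamma(c)=\max_{S_c}\gamma$ the best margin available at potential level $c$. We measure suboptimality by
$$\operatorname{gap}(\beta)=\frac{\Gamma(\phi(\beta))-\gamma(\beta)}{\|\beta\|}\ \ge 0 .$$
We rescale $S_c$ by $\Gamma(c)$ instead of its radius, and write $\phi^Z_\infty$ for the gauge of the limit set.

**Theorem 1 (Main result, informal).** *For every definable potential with a finite, differentiable conjugate, mirror flow satisfies $\operatorname{gap}(\beta_t)\to0$. If $\arg\min\{\phi_\infty^Z(\beta):\gamma(\beta)\ge1\}$ is nonempty and bounded, then $\beta_t/\gamma(\beta_t)$ approaches this set, and for every $\varepsilon>0$*
$$\operatorname{gap}(\beta_t)=O\big(\min\{\|\beta_t\|,\|\nabla\phi(\beta_t)\|\}^{-1+\varepsilon}\big).$$

Definable potentials include those built from real powers, exponentials and logarithms. They also include all potentials covered by the existence results for $\phi_\infty$ in Pesme et al. [2024, Proposition 2 and Theorem 3]. For non-degenerate shapes, $\phi^Z_\infty$ is proportional to $\phi_\infty$.

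Section 2 gives the assumptions and Section 3 the idea of the proof. The formal results are in Section 4 and examples are in Section 5.

### 1.2 Related work

**Mirror descent in classification.** The closest work is Pesme et al. [2024], from which we take the setting, the use of a time change and the idea of a limiting sublevel set. For homogeneous potentials, rates are given by Sun et al. [2022, 2023], by Wang et al. [2023] for squared $\ell_q$-norms, and by Yang et al. [2026] for normalised methods with momentum. Potentials arising from quadratic reparametrisations, such as the hyperbolic entropy, can be studied through homogeneous models [Lyu and Li, 2020; Moroshko et al., 2020].

Jacobs and Montúfar [2026] treat homogeneous networks with asymptotically homogeneous potentials that satisfy a curvature inequality. They obtain KKT conditions, and rates for the loss and the growth of the iterates. They normalise the margin by a power of $\phi^*(\nabla\phi(\beta))$, and our quantity $\theta$ below is a version of this normalisation that needs no homogeneity. To our knowledge, no earlier result covers general degenerate shapes or gives a margin rate for general non-homogeneous potentials.

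**Origin of the techniques.** Dual analyses of margin maximisation appear in Ji and Telgarsky [2021]. Proving a uniform inequality along a worst-case definable curve is an idea of Kurdyka [1998], extended to sweeping processes by Daniilidis and Drusvyatskiy [2017]. Ji and Telgarsky [2020] use o-minimality to prove directional convergence for homogeneous networks. Our passage from averaged to pointwise convergence follows the Tauberian argument for slowly decreasing functions [Hardy, 1949].

### 1.3 Notations

The matrix $Z\in\mathbb R^{n\times d}$ has rows $z_i=y_ix_i$, the norm $\|\cdot\|$ is Euclidean, and $\Delta_n$ is the unit simplex. Inequalities between vectors are coordinatewise, and $|Q|=\sum_iQ_i$. We write $g\asymp h$ when $g=O(h)$ and $h=O(g)$. Constants may depend on the data, the loss, the potential, the trajectory and $\varepsilon$.

## 2 Problem set-up

The empirical risk is $L(\beta)=\sum_{i=1}^n\ell(\langle z_i,\beta\rangle)$.

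**Assumption 1.** The loss $\ell$ is convex, decreasing and $C^1$, and $\ell(z)\sim-\ell'(z)\sim e^{-z}$ as $z\to\infty$.

**Assumption 2.** The potential $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Its conjugate $\psi=\phi^*$ is finite and differentiable on $\mathbb R^d$.

**Assumption 3.** The margin $\gamma$ is unbounded above on the domain of $\phi$.

For finite $\phi$, Assumption 3 is linear separability. All three assumptions follow from those of Pesme et al. [2024]; for the second, see Rockafellar [1970, Section 26].

We normalise $\min\phi=0$. For every $K$ we have $K\|\beta\|\le\phi(\beta)+\max_{\|v\|\le K}\psi(v)$. Hence $S_c$ is compact, and its radius $R_c=\max_{S_c}\|\cdot\|$ is $o(c)$.

A mirror flow is any $C^1$ solution of
$$\dot u_t=-\nabla L(\beta_t),\qquad \beta_t=\nabla\psi(u_t),\tag{MF}$$
from any $u_0\in\mathbb R^d$. We have $u_t\in\partial\phi(\beta_t)$, so $u_t=\nabla\phi(\beta_t)$ wherever $\phi$ is differentiable.

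**Proposition 1.** *Under Assumptions 1–3, mirror flows exist and extend to all $t\ge0$. The loss $L(\beta_t)$ is nonincreasing and tends to $0$, while $\gamma(\beta_t)$, $\|\beta_t\|$ and $\|u_t\|$ tend to infinity.*

**Assumption 4.** The epigraph of $\phi$ is definable in an o-minimal expansion of the real field.

The real field with the exponential function is such a structure [Wilkie, 1996]. The loss need not be definable.

## 3 Intuitive construction of the proof

The definitions and numbered formulas of this section are used in the appendix. The two subsections are otherwise informal.

**Preliminaries.** Let $Q_i=\int_0^t|\ell'(\langle z_i,\beta_{t'}\rangle)|\,dt'$ be the weight accumulated by the $i$-th point. We use $\tau=|Q|$ as the new time. From now on a dot denotes $d/d\tau$, so that
$$u_\tau=u_0+Z^\top Q_\tau,\qquad \dot Q_\tau\in\Delta_n,\qquad |Q_\tau|=\tau.\tag{1}$$

**Lemma 1.** *The time $\tau$ ranges over $[0,\infty)$. For large $\tau$ we have $\|u_\tau\|\asymp\tau$ and*
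$$\langle\dot Q_\tau,Z\beta_\tau\rangle\le\gamma(\beta_\tau)+n,\qquad \gamma(\beta_{\tau'})\ge\gamma(\beta_\tau)-n\quad\text{for all }\tau'\ge\tau.\tag{2}$$
*The original time satisfies $\log t\le\gamma(\beta_t)+\log\|u_t\|+O(1)$.*

Define the dual objective and its optimal value at mass $s$ by
$$f(Q)=\psi(u_0+Z^\top Q),\qquad \Psi(s)=\min\{f(Q):Q\ge0,\ |Q|=s\}.$$
The function $\Psi$ is convex and definable. It is superlinear by Assumption 3, because $\Psi(s)\ge s\gamma(\beta)+\langle u_0,\beta\rangle-\phi(\beta)$ for all $\beta$. We can therefore fix $s_0\ge1$ such that $\Psi$ is $C^2$ on $[s_0,\infty)$, with derivative $M=\Psi'\ge1$ increasing to infinity.

On the open set $\{f>\Psi(s_0)\}$, which contains every $Q\ge0$ with $|Q|>s_0$, define
$$T=\Psi^{-1}\circ f,\qquad b=\frac{\nabla\psi(u_0+Z^\top Q)}{M(T)},\qquad a=Zb=\nabla T,\qquad\theta=\min_ia_i,$$
$$E=T-|Q|,\qquad G=\sum_i(a_i-\theta)Q_i .$$
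Thus $b$ is the rescaled predictor and $\theta$ is its margin. For $Q\ge0$, the quantity $E\ge0$ measures dual suboptimality and $G\ge0$ measures the failure of complementary slackness. We write $T_\tau=T(Q_\tau)$, and likewise for the other quantities. By (1) and (2), for large $\tau$,
$$0<\theta_\tau\le\dot T_\tau\le\theta_\tau+\frac n{M(T_\tau)}.\tag{3}$$

### 3.1 Warm-up: gradient flow

Take $\phi=\|\cdot\|^2/2$ and $u_0=0$, and let $\gamma_2$ be the maximal $\ell_2$-margin. Then $T=\|\beta\|/\gamma_2$ and $\theta=\gamma(\beta)/(\gamma_2\|\beta\|)\le1$. Since $T_\tau\ge\tau$, (3) forces $T_\tau\sim\tau$, so $\theta_\tau$ tends to $1$ on average. By (2) it cannot drop quickly, and hence it tends to $1$.

### 3.2 General potential: definable curves in the orthant

Both steps break down in general. The bound $\theta\le1$ used homogeneity. Moreover, $M$ can grow so fast that (2) no longer prevents sudden drops of $\theta$.

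For the first step, we test inequalities along definable curves in the orthant $\{Q\ge0\}$. Each coordinate of such a curve either converges or increases to infinity. Up to small errors its velocity is therefore nonnegative, and differentiating $T$ along it gives a substitute for Euler's identity.

For the second step, the same curves show that $T$ is almost convex between ordered points. A pigeonhole argument then excludes sudden drops.

## 4 Main result: convergence towards the $\phi_\infty^Z$-max margin

### 4.1 Construction of the horizon function $\phi^Z_\infty$

By Assumption 3, $\Gamma(c)\to\infty$. For each $v$, the function $c\mapsto\operatorname{dist}(v,S_c/\Gamma(c))$ is definable and eventually bounded, so it converges. Its limit is convex and $1$-Lipschitz in $v$, and vanishes at $v=0$.

**Definition 1.** The *data-dependent horizon shape* and *horizon function* are
$$S^Z_\infty=\Big\{v:\lim_{c\to\infty}\operatorname{dist}\big(v,S_c/\Gamma(c)\big)=0\Big\},\qquad\phi^Z_\infty(v)=\inf\{r>0:v\in rS_\infty^Z\}.$$

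The set $S^Z_\infty$ is closed, convex and contains $0$. It may be unbounded or have empty interior. Accordingly, $\phi_\infty^Z$ is sublinear with values in $[0,\infty]$. Since $\gamma\le1$ on $S^Z_\infty$, we have $\gamma\le\phi^Z_\infty$ everywhere. The associated max-margin problem is
$$\min_{\beta}\ \phi^Z_\infty(\beta)\quad\text{subject to}\quad\gamma(\beta)\ge1.\tag{MM}$$

### 4.2 Main result: margin maximisation and its rate

**Theorem 2.** *Under Assumptions 1–4, every mirror flow has the following property.*

*(i) We have $\operatorname{gap}(\beta_t)\to0$, and every limit point $\bar\beta$ of $\beta_t/\|\beta_t\|$ satisfies $\phi^Z_\infty(\bar\beta)=\gamma(\bar\beta)$.*

*If the solution set $\mathcal B$ of (MM) is nonempty and bounded, it also has the next two properties.*

*(ii) We have $\operatorname{dist}(\beta_t/\gamma(\beta_t),\mathcal B)\to0$. In particular, the flow converges in direction when (MM) has a unique solution.*

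*(iii) For every $\varepsilon>0$,*
$$\operatorname{gap}(\beta_t)=O\big(\min\{\|\beta_t\|,\|u_t\|\}^{-1+\varepsilon}\big).$$

Since $\gamma\le\phi^Z_\infty$, part (i) already shows that every limit direction with positive margin is proportional to a solution of (MM).

**Corollary 1 (Non-degenerate shapes).** *Suppose in addition that $S_c/R_c$ converges in Hausdorff distance to a compact set $S_\infty$ with $0$ in its interior. Let $\phi_\infty$ be its gauge, $\gamma^\star=\max_{S_\infty}\gamma$ and $d_c=d_H(S_c/R_c,S_\infty)$. Then $\phi^Z_\infty=\gamma^\star\phi_\infty$, parts (ii) and (iii) apply, and*
$$0\le\gamma^\star-\frac{\gamma(\beta_t)}{\phi_\infty(\beta_t)}=O\big(\min\{\|\beta_t\|,\|u_t\|\}^{-1+\varepsilon}+d_{\phi(\beta_t)}\big).$$

*Proof.* The functions $\gamma$ and $\phi_\infty$ are Lipschitz and positively homogeneous. Hence $\Gamma(c)=R_c(\gamma^\star+O(d_c))$, and $\phi_\infty\le R_c(1+O(d_c))$ on $S_c$. The first relation gives $S^Z_\infty=S_\infty/\gamma^\star$, so $\mathcal B$ is nonempty and compact. With $c=\phi(\beta_t)$, the bound follows from $\gamma(\beta_t)\ge\Gamma(c)-R_c\operatorname{gap}(\beta_t)$. ∎

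### 4.3 The definability assumption cannot be dropped

**Proposition 2.** *There are a smooth, even, separable potential on $\mathbb R^2$ and a two-point dataset which satisfy all hypotheses of Pesme et al. [2024, Theorem 2], and for which mirror flow with the exponential loss does not converge in direction.*

The proof of that theorem extracts a sequence of times along which the normalised weights converge, and then assigns the same limit to their running average. This inference is not valid along a subsequence. Corollary 1 establishes the conclusion of that theorem for definable potentials.

## 5 Applications

**Degenerate shapes.** The horizon function can be computed when blocks of coordinates have different growth.

**Proposition 3.** *Split $\beta$ into blocks $\beta^{(1)},\dots,\beta^{(K)}$ and let $\phi(\beta)=\sum_j\|\beta^{(j)}\|^{p_j}$ with $1<p_1<\dots<p_K$. Let $k$ be the least index such that the first $k$ blocks of features separate the data. Then*
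$$\phi_\infty^Z(\beta)\ \propto\ \begin{cases}\|\beta^{(k)}\|&\text{if }\beta^{(j)}=0\text{ for all }j>k,\\+\infty&\text{otherwise.}\end{cases}$$

Earlier blocks are unpenalised and later blocks are excluded. Since $k$ depends on the data, so does the horizon function. This covers $\beta_1^2+\beta_2^4$.

As another example, take affine classifiers $x\mapsto\langle w,x\rangle+w_0$ on separable data containing both labels, with $\phi=|w_0|^{3/2}+\|w\|^2$. Then (MM) is the hard-margin SVM with an unpenalised intercept. Its solution is unique, so the flow converges to it in direction.

**Rates for the usual potentials.** The last claim of Lemma 1 gives $\log t=O(\|\beta_t\|)$ in each case below. Corollary 1 then yields the last column, with no uniqueness assumption.

| Potential | $\phi_\infty$ | Size of $u$ | $d_{\phi(\beta)}$ | Margin rate |
|---|---|---|---|---|
| $\Vert\beta\Vert_p^p$, $p>1$ | $\ell_p$ | $\Vert u\Vert\asymp\Vert\beta\Vert^{p-1}$ | $0$ | $(\log t)^{-\min\{1,p-1\}+\varepsilon}$ |
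| $\sum_j(\cosh\beta_j-1)$ | $\ell_\infty$ | $\log\Vert u\Vert\asymp\Vert\beta\Vert$ | $O(1/\Vert\beta\Vert)$ | $(\log t)^{-1+\varepsilon}$ |
| Hyperbolic entropy | $\ell_1$ | $\Vert u\Vert\asymp\log\Vert\beta\Vert$ | $O(1/\log\Vert\beta\Vert)$ | $(\log\log t)^{-1+\varepsilon}$ |

Here the hyperbolic entropy is $\sum_j\int_0^{\beta_j}\operatorname{arcsinh}$. The last two bounds on $d_c$ follow respectively from $\log\phi(\beta)=\|\beta\|_\infty+O(1)$ and $\phi(\beta)=\|\beta\|_1\log\|\beta\|_1+O(\|\beta\|_1)$.

**Restricted domains.** The negative entropy $\sum_j(\beta_j\log\beta_j-\beta_j+1)$ on $\mathbb R^d_{\ge0}$ satisfies our assumptions whenever a nonnegative vector separates the data. It has the same expansion as the hyperbolic entropy. Hence $\phi^Z_\infty$ is proportional to $\|\cdot\|_1$ on the orthant and infinite elsewhere.

**Optimality of the rate.** Both norms are needed in (iii), and the exponent $-1$ cannot be improved for either.

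First take $\phi=\cosh\beta_1+2\cosh\beta_2-3$, $z_1=(1,0)$, $z_2=(0,1)$ and the exponential loss. The coordinates decouple, with $e^{2\beta_1}\sim4t$ and $e^{2\beta_2}\sim2t$. Since $3\cosh\Gamma=\cosh\beta_1+2\cosh\beta_2$, we get $\Gamma-\gamma\to\log\frac{2+\sqrt2}3>0$. Thus $\operatorname{gap}(\beta_t)\asymp1/\|\beta_t\|$, while $\|u_t\|$ is exponentially larger than $\|\beta_t\|$.

Next take the negative entropy, the single point $z_1=(1,1)$ and $u_0=(\log2,0)$. Then $\beta_t=\gamma(\beta_t)(\frac23,\frac13)$. If $H<\log2$ is the entropy of $(\frac23,\frac13)$, then
$$\Gamma\log\Gamma-(1+\log2)\Gamma=\gamma\log\gamma-(1+H)\gamma .$$
Thus $\operatorname{gap}(\beta_t)\asymp1/\log\|\beta_t\|\asymp1/\|u_t\|$. This example also shows that the limit can depend on the initialisation when (MM) has several solutions.

## 6 Conclusion and limitations

For definable potentials, mirror flow maximises the margin over its own sublevel sets without any condition on their limiting shape. When the max-margin solutions form a nonempty bounded set, the rate is controlled by the smaller of the primal and dual norms.

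**Extensions and open problems.** When (MM) has several solutions, we prove convergence to the solution set but not to a single point. Our constants are not explicit, and we do not know whether the $\varepsilon$ in (iii) can be removed. We do not treat discrete time. Finiteness of $\phi^*$ plays the role of the coercive-gradient assumption of Pesme et al. [2024], so the potentials of diagonal networks of depth above two remain outside the analysis.

## Appendix

**Organisation of the Appendix.** Appendix A proves Proposition 1 and Lemma 1. Appendix B contains the estimates along definable curves. Appendix C proves Theorem 2, and Appendix D proves Propositions 2 and 3.

## A Proofs of the basic properties of the flow

**Proof of Proposition 1.** A finite differentiable convex function is $C^1$, so local solutions exist by Peano's theorem. For $\beta\in\operatorname{dom}\phi$, let $V_\beta(t)=\phi(\beta)+\psi(u_t)-\langle u_t,\beta\rangle\ge0$. Convexity of $L$ gives
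$$V_\beta'(t)\le L(\beta)-L(\beta_t).$$

The choice $\beta=\beta_{t_1}$ has $V_\beta(t_1)=0$, so $\int_{t_1}^{t_2}(L(\beta_t)-L(\beta_{t_1}))\,dt\le0$ whenever $t_1<t_2$. Suppose that $L(\beta_{t_0})<L(\beta_{t_2})$ for some $t_0<t_2$. The last $t_1\in[t_0,t_2]$ with $L(\beta_{t_1})=L(\beta_{t_0})$ would then violate this inequality. So the loss is nonincreasing.

Assumption 1 implies $\ell>0$, $\ell'<0$ and $\ell(-\infty)=\infty$. The scores $\langle z_i,\beta_t\rangle$ are therefore bounded below. Hence $\nabla L(\beta_t)$ is bounded and solutions are global.

Integrating the bound on $V_\beta'$ gives $L(\beta_t)\le L(\beta)+V_\beta(0)/t$. By Assumption 3, $L(\beta_t)\to0$. Thus $\gamma(\beta_t)$ and $\|\beta_t\|$ diverge, and so does $\|u_t\|$ by continuity of $\nabla\psi$. ∎

**Proof of Lemma 1.** The map $t\mapsto\tau$ is $C^1$ with positive derivative. By (1), $\|u_\tau-u_0\|=O(\tau)$, so $\tau\to\infty$. For any $\beta$ with $\gamma(\beta)>0$ we have $\langle u_\tau-u_0,\beta\rangle\ge\tau\gamma(\beta)$. Hence $\|u_\tau\|\asymp\tau$.

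Let $\xi_i=\langle z_i,\beta_\tau\rangle-\gamma(\beta_\tau)\ge0$. For large $\tau$,
$$\dot Q_i\le\frac{\ell'(\langle z_i,\beta_\tau\rangle)}{\ell'(\gamma(\beta_\tau))}\le2e^{-\xi_i},$$
so $\sum_i\dot Q_i\xi_i\le2n/e\le n$. For $\tau'\ge\tau$ we have $\ell(\gamma(\beta_{\tau'}))\le L(\beta_\tau)\le n\ell(\gamma(\beta_\tau))$, which gives $\gamma(\beta_{\tau'})\ge\gamma(\beta_\tau)-\log(2n)$. This proves (2).

Finally, $dt/d\tau\le2e^{\gamma(\beta_\tau)}$ for large $\tau$. With (2), this gives $t=O(\tau e^{\gamma(\beta_\tau)})$. ∎

## B Estimates along definable curves

**Facts on o-minimal structures.** We use the following results [van den Dries, 1998, Chapters 1, 3, 6 and 7].

- First-order constructions preserve definability.
- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable function on a half-line is eventually $C^2$ and monotone.
- A definable family of nonempty sets admits a definable selection.

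Two consequences for definable functions of $s\to\infty$ will be used repeatedly.

**(H1)** *If $g$ is bounded and $k\to\infty$, then $g'=o(k'/k)$. In particular, $g'=o(1/s)$.*

Indeed, $g'k/k'$ has a limit in $[-\infty,\infty]$. A nonzero limit would make $|g|$ grow at least like $\log k$.

**(H2)** *If $g>0$, the index $\operatorname{ind}g=\lim sg'/g$ exists in $[-\infty,\infty]$ and equals $\lim\log g/\log s$.*

This is l'Hôpital's rule. In particular, $g=O(k)$ implies $\operatorname{ind}g\le\operatorname{ind}k$. If the index is finite, then $\log(g(x)/g(s))=O(|x-s|/s)$ for $x\in[s/2,2s]$.

**Arcs.** Let $\Omega=\{Q\ge0:|Q|>s_0,\ \theta(Q)\ge0\}$. The flow eventually stays in $\Omega$. An *arc* is a definable curve $s\mapsto Q(s)\in\Omega$, defined for large $s$, with $T(Q(s))=s$. It may carry additional variables. Primes denote derivatives along arcs.

**Lemma 2 (Transfer).** *Let $X\subset\Omega\times\mathbb R^k$ and $F:X\to\mathbb R$ be definable. If $F$ is eventually bounded above along every arc in $X$, then it is uniformly bounded above on $X$ for large $T$. If $\limsup F\le0$ along every arc, then this holds uniformly as $T\to\infty$.*

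*Proof.* We may assume that $T(X)$ is unbounded, so it contains a half-line. Definable selection gives an arc on which $F\ge\min\{s,\ \sup_{X\cap\{T=s\}}F-1/s\}$. Apply the hypothesis to this arc. ∎

Convexity of $f$ reads
$$f(P)\ge f(Q)+M(T(Q))\,\langle a(Q),P-Q\rangle.\tag{4}$$
Let $Q\in\Omega$, $s=T(Q)$ and $r\ge s$, and take for $P$ a minimiser defining $\Psi(r)$. Since $\langle a,P\rangle\ge\theta r$ and $\langle a,Q\rangle=G+\theta|Q|$, we obtain
$$G\ge\theta E+\int_s^r\Big(\theta-\frac{M(x)}{M(s)}\Big)dx.\tag{5}$$
In particular, $G\ge\theta E$.

Along an arc, differentiating $T(Q(s))=s$ gives
$$1=\langle a,Q'\rangle=\theta(1-E')+D,\qquad\text{where }D=\sum_i(a_i-\theta)Q_i'.\tag{6}$$
Let $I$ be the set of indices with $Q_i\to\infty$. It is nonempty because $f(Q(s))\to\infty$. Put
$$\rho=\min_{i\in I}Q_i'/Q_i .$$
Eventually a fixed index attains this minimum, so $\rho>0$ and $\int^\infty\rho=\infty$. By (H1), **$g'=o(\rho)$ for every bounded definable $g$.** Since $Q_i\le s$, (H2) gives $\rho\le2/s$ eventually.

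**Lemma 3.** *Along every arc, $Q'=O(1)$ and $\sum_ia_i|Q_i'|\to1$. Uniformly on $\Omega$ as $T\to\infty$,*
$$1=O(\|b\|),\qquad\|b\|=o(T^2),\qquad\|b\|=o(\langle a,Q\rangle),\qquad\frac{\langle a,Q\rangle}T=1+o(\|b\|).\tag{7}$$

*Proof.* By Lemma 2 it suffices to work along an arc. Applying (H1) to $Q/s$ gives $Q'-Q/s\to0$. Hence $Q'$ is bounded, and (6) yields the first and last claims of (7).

Fix $K$ and let $\beta=M(s)b$. Convexity gives $\psi(u_0+v)\ge f(Q)+\langle\beta,v-Z^\top Q\rangle$ for all $v$. Once $f(Q)\ge\max_{\|v\|\le K}\psi(u_0+v)$, it follows that $K\|b\|\le\langle a,Q\rangle$. This is the third claim of (7).

The bounded coordinates contribute $O(\|b\|)$ to $\langle a,Q\rangle$. With $A=\sum_{i\in I}a_iQ_i'$, and since $a\ge0$, we get
$$\langle a,Q\rangle\sim\sum_{i\in I}a_iQ_i\le A/\rho .$$
Thus $\rho\|b\|=o(A)$, and $\sum_{i\notin I}a_i|Q_i'|=o(\rho\|b\|)=o(A)$. By (6), $A\to1$, and so $\sum_ia_i|Q_i'|\to1$.

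Finally, the choice $g=1/s$ gives $s^{-2}=o(\rho)$. Hence $\|b\|=o(1/\rho)=o(s^2)$. ∎

**Lemma 4 (Almost convexity).** *There is a constant $K$ with the following property. Let $P,Q\in\Omega$ satisfy $P\ge Q$ or $P\le Q$, and let $h=\|P-Q\|_1$. Suppose that $\theta(Q)\le1$, that $T(Q)$ is large enough, and that $|T(P)-T(Q)|\le h\le T(Q)/2$. Then*
$$\langle a(Q),P-Q\rangle\le T(P)-T(Q)+K\,\frac{w(Q)\,h^2}{T(Q)},\qquad\text{where }w=\min\Big\{1,\ 1-\theta+\frac{E+\|b\|}T\Big\}.$$

*Proof.* By Lemma 2 it suffices to consider an arc $(Q(s),P(s))$ of such pairs with $h>0$. Write $a(x)=a(Q(x))$, $P=P(s)$ and $r=T(P)$, so that $|r-s|\le h\le s/2$.

**Regularity along the arc.** Let $e_i=|a_i-1|+1/s$. By (7), $1/s=O(w)$, and both $e_i$ and $w$ have finite index. The sign of $a_i-1$ is eventually constant. So (H2) gives, for $x\in[s/2,2s]$,
$$e_i(x)\asymp e_i(s),\qquad w(x)\asymp w(s),\qquad a_i'(x)=O(e_i(s)/s).\tag{8}$$
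Since $a_i\ge\theta$ and $0\le1-\theta\le w$, we also have
$$e_i\le a_i-1+O(w).\tag{9}$$
The sum $\sum_i(a_i-1)|Q_i'|$ is $O(1)$ by Lemma 3. By (6) and (H1) it also equals $E'+o(\|b\|/s)$, and $E'=O((E+1)/s)$ by (H2). It is therefore $O(w)$, and (9) gives
$$\sum_ie_i|Q_i'|=O(w).\tag{10}$$

**Comparison on one level set.** The points $P$ and $Q(r)$ have the same value of $f$, so (4) gives $\langle a(r),P-Q(r)\rangle\le0$. Using (6), (8) and (10),
$$\langle a(r),P-Q(s)\rangle\le r-s+\int_s^r\langle a(r)-a(x),Q'(x)\rangle\,dx=r-s+O(wh^2/s).\tag{11}$$

**Replacing $a(r)$ by $a(s)$.** By (8), this changes the left side of (11) by $O(h\Sigma/s)$, where $\Sigma=\sum_ie_i(s)|P_i-Q_i(s)|$. It suffices to show that $\Sigma=O(wh)$.

If $P\ge Q(s)$, then (9) at $r$, together with (11) and $r-s\le h$, gives
$$\sum_ie_i(r)(P_i-Q_i(s))\le\langle a(r),P-Q(s)\rangle-h+O(wh)\le O(wh).$$
By (8), $\Sigma=O(wh)$.

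If $P\le Q(s)$, we may assume that $\langle a(s),Q(s)-P\rangle<s-r$, since otherwise the conclusion holds with $K=0$. Then (9) and $s-r\le h$ give $\Sigma\le\langle a(s),Q(s)-P\rangle-h+O(wh)\le O(wh)$. ∎

## C Proof of Theorem 2

### C.1 Dual convergence

**Lemma 5.** *Along the flow, $T_\tau\sim\tau$.*

*Proof.* Let $\nu=|Q|/T\le1$. By (3) we may use $T$ as the time variable, and
$$\frac{d\nu}{dT}\ge F(Q):=\frac1T\Big(\frac1{\theta+n/M(T)}-\nu\Big).$$
Fix $\delta\in(0,1)$ and let $X=\{Q\in\Omega:\nu\le1-\delta\}$. We claim that $F\ge\delta\rho/8$ eventually along every arc in $X$. One of the following two cases holds for all large $s$.

**Case $\theta\le1+\delta/2$.** Then $sF\ge\delta/2-o(1)$, and the claim follows from $\rho\le2/s$.

**Case $\theta>1+\delta/2$.** By (5), $G\ge\delta\theta s$. Hence $\langle a,Q\rangle=G+\theta|Q|=O(G)$, and $\|b\|=o(G)$ by (7). The bounded coordinates therefore contribute $o(G)$ to $G$ and $o(\rho G)$ to $D$. It follows that $D\ge(1-o(1))\rho G$.

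We have $1-E'=\nu+s\nu'$, and $s\nu'=o(s\rho)=o(\rho G/\theta)$ because $\nu$ is bounded. So (6) gives
$$\frac1\theta-\nu\ge(1-o(1))\frac{\rho G}\theta.\tag{12}$$

We next show that $M/M'=O(G)$. If $\operatorname{ind}M>0$, then $M/M'=O(s)=O(G)$. If $\operatorname{ind}M=0$, then $M'$ is positive and tends to $0$, so $M$ is eventually concave. In that case (5) with $r=s+\frac\delta2M/M'$ gives $G\ge\frac{\delta^2}8M/M'$.

Since $1/M$ is bounded, $M'/M^2=o(\rho)$. Multiplying the two estimates gives $1/M=o(\rho G)$. Replacing $\theta$ by $\theta+n/M$ on the left of (12) thus costs at most $n/(\theta M)=o(\rho G/\theta)$. We conclude that $sF\ge(1-o(1))\delta s\rho$, which proves the claim.

**Conclusion.** If $T$ is bounded on $X$, the flow eventually leaves $X$ for good. Otherwise the slices $X\cap\{T=s\}$ are nonempty and compact for large $s$. Apply the claim to an arc which minimises $F$ on each slice. The minimum of $F$ is then eventually positive and has a divergent integral. Hence $\nu$ cannot stay below $1-\delta$, and eventually cannot cross this level downwards. Since $\delta$ is arbitrary, $\nu\to1$. ∎

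### C.2 The rescaled margin has no sudden drop

The next lemma uses only the hypotheses in its statement.

**Lemma 6.** *On $[\tau_0,\tau_1]$, let $Q_\tau\in\mathbb R^n$ be nondecreasing with $|Q_\tau|=\tau$, let $a_\tau\in\mathbb R^n$ be continuous with least coordinate $\theta_\tau$, and let $T_\tau$ be $C^1$. Suppose that $0<\eta\le B$, $\kappa\ge0$, and that for all $\tau,\tau'$*
$$\dot T_\tau\le\theta_\tau+\eta,\qquad\|a_\tau-\theta_\tau\mathbf 1\|_1\le B,\qquad\langle a_\tau,Q_{\tau'}-Q_\tau\rangle\le T_{\tau'}-T_\tau+\kappa(\tau'-\tau)^2 .$$
*Then*
$$\theta_{\tau_0}-\theta_{\tau_1}\le2\kappa(\tau_1-\tau_0)+4\eta\big(2+\log_2(B/\eta)\big)^n .$$

*Proof.* Replacing $T_\tau$ by $T_\tau+\kappa\tau^2$ and $a_\tau$ by $a_\tau+2\kappa\tau\mathbf 1$ reduces the statement to $\kappa=0$. We may assume $\theta_{\tau_1}<\theta_{\tau_0}$.

For each level $\lambda\in(\theta_{\tau_1},\theta_{\tau_0}]$, let $t_\lambda<\tau_1$ be the last time at which $\theta=\lambda$. After that time $\theta<\lambda$. Define
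$$p_\lambda=\frac{Q_{\tau_1}-Q_{t_\lambda}}{\tau_1-t_\lambda}\in\Delta_n,\qquad\xi_\lambda=a_{t_\lambda}-\lambda\mathbf 1\ge0,\qquad A_\lambda=\frac{T_{\tau_1}-T_{t_\lambda}}{\tau_1-t_\lambda}.$$
The third and first hypotheses give $\lambda+\langle\xi_\lambda,p_\lambda\rangle\le A_\lambda\le\lambda+\eta$. Hence
$$\lambda\le A_\lambda,\qquad\langle\xi_\lambda,p_\lambda\rangle\le\eta.\tag{13}$$

For two levels $\mu<\lambda$ we have $t_\lambda<t_\mu$, and
$$T_{t_\mu}-T_{t_\lambda}\le\langle a_{t_\mu},Q_{t_\mu}-Q_{t_\lambda}\rangle\le\mu(t_\mu-t_\lambda)+\langle\xi_\mu,Q_{\tau_1}-Q_{t_\lambda}\rangle .$$
Add $T_{\tau_1}-T_{t_\mu}\le(\mu+\eta)(\tau_1-t_\mu)$ and divide by $\tau_1-t_\lambda$. With (13), this gives
$$\lambda-\mu\le\eta+\langle\xi_\mu,p_\lambda\rangle.\tag{14}$$

Partition $[0,1]$ into $[0,\eta/B]$ and at most $1+\log_2(B/\eta)$ intervals whose endpoints have ratio at most $2$. Take the product partition of $[0,1]^n$. If $p_\lambda$ and $p_\mu$ lie in the same cell, then $p_\lambda\le2p_\mu+(\eta/B)\mathbf 1$, and (13)–(14) give $\lambda-\mu\le4\eta$. The interval of levels is thus covered by at most $(2+\log_2(B/\eta))^n$ sets of diameter at most $4\eta$. ∎

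**Application to the flow.** Consider a late interval $[\tau_0,\tau_1]$ on which $\theta\le1-\delta$ and $n/M(T)\le\delta/2$. By (3), $0<\dot T\le1-\delta/2$ there. Since $E=T-\tau\ge0$,
$$\tau_1-\tau_0\le2E_{\tau_0}/\delta.\tag{15}$$
If moreover $\tau_1-\tau_0\le\tau_0/2$, Lemma 4 applies to every pair of points of the trajectory on this interval. The third hypothesis of Lemma 6 then holds with
$$\kappa=\frac K{\tau_0}\max_{[\tau_0,\tau_1]}w.\tag{16}$$

**Lemma 7.** *Along the flow, $\liminf\theta_\tau\ge1$.*

*Proof.* Suppose that, for some $\delta>0$, we have $\theta\le1-2\delta$ at arbitrarily large times. By (15), we also have $\theta>1-\delta$ at arbitrarily large times. So there are arbitrarily late intervals $[\tau_0,\tau_1]$ on which $\theta\le1-\delta$, with $\theta_{\tau_0}-\theta_{\tau_1}=\delta$. By (15) and Lemma 5, $\tau_1-\tau_0=o(\tau_0)$.

If $\operatorname{ind}M<\infty$, then $M(T_{\tau_1})\sim M(T_{\tau_0})$. Since $\gamma(\beta_\tau)=\theta_\tau M(T_\tau)$, (2) gives $\theta_{\tau_1}\ge\theta_{\tau_0}-o(1)$, a contradiction.

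If $\operatorname{ind}M=\infty$, then $M(s)\ge s$ eventually. By (3), (7) and (16), Lemma 6 applies with $\eta=n/\tau_0$, $B=\tau_0^2$ and $\kappa=K/\tau_0$. It gives $\delta\le o(1)$, again a contradiction. ∎

### C.3 Proof of (i) and (ii)

**The gap vanishes.** By (7) and Lemmas 5 and 7,
$$0\le\frac{G_\tau}{T_\tau}=1-\theta_\tau\frac\tau{T_\tau}+o(\|b_\tau\|)\le o(\|b_\tau\|).$$
Let $c=\phi(\beta_\tau)$, which tends to infinity, and let $\beta^c$ maximise $\gamma$ on $S_c$. Since $u_\tau\in\partial\phi(\beta_\tau)$, we have $\langle u_\tau,\beta^c-\beta_\tau\rangle\le0$. Insert (1), and use
$$\langle Q_\tau,Z\beta^c\rangle\ge\tau\Gamma(c),\qquad\langle Q_\tau,Z\beta_\tau\rangle=\tau\gamma(\beta_\tau)+M(T_\tau)G_\tau .$$
This gives
$$\operatorname{gap}(\beta_\tau)\le\frac{G_\tau}{\tau\|b_\tau\|}+\frac{\|u_0\|\,\|\beta^c-\beta_\tau\|}{\tau\|\beta_\tau\|}.\tag{17}$$
The first term tends to $0$. For the second, $\|\beta^c-\beta_\tau\|\le2R_c=o(c)$. Also $c=\langle u_\tau,\beta_\tau\rangle-f(Q_\tau)=O(\tau\|\beta_\tau\|)$, because $f(Q_\tau)\ge0$ eventually. Hence $\operatorname{gap}(\beta_\tau)\to0$.

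**Limit directions.** Suppose that $c_k\to\infty$, $v_k\in S_{c_k}$, $v_k/\|v_k\|\to\bar v$ and $\Gamma(c_k)/\|v_k\|\to g<\infty$. We claim that
$$\phi^Z_\infty(\bar v)\le g.\tag{18}$$
Let $r>g$ and $\lambda_k=\Gamma(c_k)/(r\|v_k\|)$, which eventually lies in $[0,1]$. The point $\nabla\psi(0)$ minimises $\phi$, so $\lambda_kv_k+(1-\lambda_k)\nabla\psi(0)\in S_{c_k}$. Dividing by $\Gamma(c_k)$ and passing to the limit gives $\bar v/r\in S^Z_\infty$. This proves (18).

Along a sequence with $\beta_t/\|\beta_t\|\to\bar\beta$, the vanishing gap gives $g=\gamma(\bar\beta)$. Hence $\phi^Z_\infty(\bar\beta)\le\gamma(\bar\beta)$. The reverse inequality always holds, so (i) follows.

**Bounded solution set.** Assume from now on that $\mathcal B$ is nonempty and bounded. Then
$$\text{no }v\ne0\text{ satisfies }\phi^Z_\infty(v)=0=\gamma(v),\tag{19}$$
because adding positive multiples of such a $v$ to a solution would produce unbounded solutions.

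By (i), $\gamma$ is therefore positive on the compact set of limit directions, so $\|\beta_t\|=O(\gamma(\beta_t))$. Every limit point of $\beta_t/\gamma(\beta_t)$ satisfies $\phi^Z_\infty=\gamma=1$, and hence solves (MM). This proves (ii). ∎

### C.4 Proof of (iii)

We have just shown that $\|b_\tau\|=O(\theta_\tau)$. By (7),
$$\theta_\tau\frac{\tau}{T_\tau}\le\frac{\langle a_\tau,Q_\tau\rangle}{T_\tau}=1+o(\theta_\tau).$$
Hence $\theta_\tau=O(1)$ and $\|b_\tau\|\asymp1$. The flow thus eventually stays in $\Omega_C=\{Q\in\Omega:\|b\|\le C\}$ for some $C$.

Let $m(s)=\min\{s,M(s)\}$, whose index lies in $[0,1]$. By Lemmas 1 and 5,
$$m(\tau)\asymp m(T_\tau)\asymp\min\{\|u_\tau\|,\|\beta_\tau\|\}.$$
Fix a rational $\varepsilon\in(0,1/2)$. It suffices to prove that $\operatorname{gap}(\beta_\tau)=O(m(\tau)^{2\varepsilon-1})$.

**Two uniform estimates.** On $\Omega_C$, as $T\to\infty$,
$$\theta\le1+o\Big(\frac{E+1}T\Big),\qquad G=O\big(T^\varepsilon+E+T(1-\theta)_+\big).\tag{20}$$
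By Lemma 2 we may work along an arc in $\Omega_C$. There $a$ is bounded, so
$$D=\sum_{i\in I}(a_i-\theta)Q_i'+o(1/s),$$
and every term of the sum is nonnegative. By (6), $\theta-1=\theta E'-D$.

If $E$ is bounded, then $E'=o(1/s)$ and the first estimate follows. Otherwise $E\to\infty$, with some index $\alpha\in[0,1]$. The coordinates with $Q_i=o(E)$ contribute $o(E)$ to $G$. The others belong to $I$ and have index at least $\alpha$. By (5), they contribute at least $\theta E-o(E)$ to $G$. Hence $D\ge\alpha\theta E/s-o(E/s)$, while $\theta E'=\alpha\theta E/s+o(E/s)$. This proves the first estimate.

For the second, the coordinates with $Q_i=O(s^\varepsilon)$ contribute $O(s^\varepsilon)$ to $G$. The others have index at least $\varepsilon$, so they eventually satisfy $Q_i\le2sQ_i'/\varepsilon$. Thus $G\le O(s^\varepsilon)+2sD/\varepsilon$. We conclude using $D=1-\theta+\theta E'$ and $E'=O((E+1)/s)$.

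**Rate for $E$.** Let $\omega(\tau)=m(\tau)^{\varepsilon-1}$. By (3) and (20), for large $\tau$,
$$\frac d{d\tau}(E_\tau+1)\le\frac\varepsilon2\,\frac{E_\tau+1}\tau+n\,\omega(\tau).$$
Since $\operatorname{ind}m\le1$, eventually $\frac{d}{d\tau}(\tau\omega)\ge\frac34\varepsilon\omega$. A large multiple of $\tau\omega$ is therefore a strict supersolution of this inequality, and
$$E_\tau=O(\tau\,\omega(\tau)).\tag{21}$$

**Rate for $\theta$.** We claim that $\theta_\tau>1-2m(\tau)^{2\varepsilon-1}$ eventually. Suppose that this fails at arbitrarily large times $\bar\tau$. Put $\delta=m(\bar\tau)^{2\varepsilon-1}$ and $\bar\omega=\omega(\bar\tau)$, so that $\bar\omega=o(\delta)$.

On $[\bar\tau/2,\bar\tau]$ we have $E=O(\bar\tau\bar\omega)$ and $n/M(T)=O(\bar\omega)$. By (15), every subinterval on which $\theta\le1-\delta$ has length $O(\bar\tau\bar\omega/\delta)=o(\bar\tau)$. Hence there is a subinterval of at most this length on which $\theta$ goes from $1-\delta$ to $1-2\delta$ while staying between these values.

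On it $w=O(\delta)$, so (16) gives $\kappa=O(\delta/\bar\tau)$. Lemma 6, with $\eta$ a constant multiple of $\bar\omega$ and $B$ a constant, yields
$$\delta=O\big(\bar\omega\log^n(1/\bar\omega)\big).$$
This says that $m(\bar\tau)^\varepsilon=O(\log^nm(\bar\tau))$, which is impossible since $m\to\infty$.

**Conclusion.** The claim, (20) and (21) give $G_\tau/\tau=O(m(\tau)^{2\varepsilon-1})$. This bounds the first term of (17).

For the second term, we have $\|\beta^c\|=O(\Gamma(c))$. Otherwise (18) with $g=0$ would give a limit point of $\beta^c/\|\beta^c\|$ violating (19). Moreover $\Gamma(c)=O(\|\beta_\tau\|)$ by (i). The second term of (17) is therefore $O(1/\tau)$, which completes the proof. ∎

## D Deferred proofs on the examples

**Proof of Proposition 2.** Let $\chi$ be a smooth probability density supported in $[0,1]$. For $j=1,2$, define an even function $\varphi_j$ by $\varphi_j(0)=\varphi_j'(0)=0$ and
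$$\varphi_j''(x)=e^{-x^2}+\sum_{k\ge1}\chi(|x|-j4^k).$$
Let $\phi(\beta)=\varphi_1(\beta_1)+\varphi_2(\beta_2)$, $z_1=(1,0)$ and $z_2=(0,1)$.

**The hypotheses hold.** The potential is smooth with a positive definite Hessian. As $x\to\infty$, $\varphi_j'(x)=\log_4x+O(1)$, so $\phi$ and $\|\nabla\phi\|$ are coercive.

Since $\phi$ is finite, $\psi$ is superlinear. The Bregman divergence $D_\phi(\beta,\nabla\psi(u))=\phi(\beta)+\psi(u)-\langle u,\beta\rangle$ is therefore coercive in $u$. Hence its sublevel sets in the second argument are bounded.

Finally, $\phi(\beta)=\|\beta\|_1\log_4\|\beta\|_1+O(\|\beta\|_1+1)$. So $S_c$ lies between two $\ell_1$-balls whose radii have ratio tending to $1$. The horizon shape is non-degenerate, $\phi_\infty\propto\|\cdot\|_1$, and the unique max-margin solution is $(1,1)$.

**The direction oscillates.** Start at the origin, with $\ell(z)=e^{-z}$. The coordinates decouple and satisfy $H_j(\beta_j(t))=t$, where $H_j(x)=\int_0^x\varphi_j''(v)e^v\,dv$ is increasing. For $x=4^k$,
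$$H_1(4x)=O(e^x),\qquad H_1(4x+1)\ge e^{4x},\qquad H_2(2x+1)\ge e^{2x},\qquad H_2(8x)=O(e^{2x}).$$
Let $k$ be large. At time $e^{3x/2}$ we have $\beta_1>4x$ and $\beta_2<2x+1$. At time $e^{3x}$ we have $\beta_1<4x+1$ and $\beta_2>8x$. Hence $\limsup\beta_1/\beta_2\ge2$ and $\liminf\beta_1/\beta_2\le1/2$. ∎

**Proof of Proposition 3.** As $c\to\infty$, the sets
$$c^{-1/p_k}S_c=\Big\{v:\sum_jc^{\,p_j/p_k-1}\|v^{(j)}\|^{p_j}\le1\Big\}$$
converge in the Painlevé–Kuratowski sense to the cylinder
$$\mathcal C=\{v:\|v^{(k)}\|\le1,\ v^{(j)}=0\text{ for all }j>k\}.$$
By definability, $g=\lim c^{-1/p_k}\Gamma(c)$ exists in $[0,\infty]$. It is positive because the first $k$ blocks separate the data.

The first $k-1$ blocks do not separate the data. By Gordan's theorem, some convex combination of the $z_i$ vanishes on these blocks. Hence $\gamma(\beta)\le C\sum_{j\ge k}\|\beta^{(j)}\|$ for a constant $C$, and $g$ is finite. Therefore $S^Z_\infty=\mathcal C/g$, whose gauge is the stated function. ∎
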